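\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Ne}{N_{\textup{e}}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{On D2D Caching with Unknown Inactive Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
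\maketitle

\begin{abstract}
We study a cache-aided device-to-device (D2D) network with $K$ users and $N$ files in which each user may miss the transmissions of $a$ others, and the senders do not know which. For uncoded placement and $N\ge K$, we determine the optimal worst-case load exactly, for every $a$ and every feasible cache size, with no restriction on the delivery. The load per user is the same as if the inactive users had been announced before delivery. At the corner points, one rateless code is optimal for all feasible $a$ at once. Under the same assumptions, bitwise one-shot delivery can be worse by a factor linear in $K$. For arbitrary, possibly nonlinear, placement and delivery, we characterize the average and worst-case loads within a factor of $18$ for all parameters.
\end{abstract}

\section{Introduction}
In the coded caching model of Maddah-Ali and Niesen (MAN) \cite{man}, a server fills the users' caches in a \emph{placement phase} and answers their requests by coded multicasting in a \emph{delivery phase}. The optimal load of this shared-link model under uncoded placement was found in \cite{yma}. In the D2D model of \cite{jcm}, the users carry out the delivery themselves. Yapar, Wan, Schaefer and Caire \cite{ywsc,ywsclong} split the D2D network into $K$ shared-link systems in order to exploit repeated requests. They concentrated on \emph{one-shot} delivery, in which each missing bit is decoded from a single sender.

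Unlike a server, a device may move away or switch off without notice. This is a principal motivation for one-shot delivery in \cite{ywsc,ywsclong}. The longer paper argues that a scheme which combines several senders' signals would be fragile. It protects the one-shot scheme against unidentified inactive users by precoding the files with an MDS code. This raises the question of how much load such robustness really requires.

The same question appears in networks with selfish users, who request files but do not transmit \cite{tebbi}. For these, \cite{rnr} gives an MDS-precoded scheme that does not need their identities, and a cut-set bound that matches it when the caches hold almost the whole library. A closely related three-user problem is treated in \cite{wlk}. In distributed computing, Yan, Wigger, Yang and Tang \cite{yan}, building on \cite{cdc}, found the optimal load when the straggling nodes are \emph{known} before the exchange starts. Their transmissions depend on the active set, as do those of hotplug caching (see \cite{hotplug}).

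\paragraph*{\textbf{Contributions}}
We show that, under uncoded placement, the load of \cite{yan} can be attained without knowing who is inactive, and at the corner points without knowing how many. This gives the exact worst-case trade-off for $N\ge K$, and for some smaller $N$. We also find the exact one-shot trade-off for uncoded placement and $N\ge K$. It is larger by an unbounded factor, so joint decoding is essential for robustness at optimal load.

Our scheme belongs to a two-parameter family that covers all feasible cache sizes and exploits repeated requests. Its loads are never above those of the uncoordinated scheme of \cite[Theorem 1]{rnr}, and can be smaller by a factor linear in $K$. A new converse shows that the family is optimal within a factor of $18$ among all codes.

The scheme acts as though users $1,\dots,a$ were inactive, but does so in a generic basis of the space indexed by the users. Generic changes of basis in exterior algebra are familiar from algebraic shifting \cite{kalai}, and exterior algebra underlies several regenerating codes \cite{det,moulin}. Codes that adapt to an unknown number of responders are known in secret sharing \cite{staircase} and gradient coding \cite{agc}. Those problems have one receiver, whereas here $K$ receivers have different requests and different side information. The converse under uncoded placement adapts the argument of \cite{cdc,yan}. The converse for arbitrary codes uses conditionally independent copies, as in \cite{zy}. We do not use the converse of \cite{ywsc,ywsclong}.

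\section{Problem Setting}
\subsection{Notations}
We write $[m:n]=\{m,\dots,n\}$ and $[n]=[1:n]$, and set $\binom{x}{y}=0$ unless $0\le y\le x$. A set used as a subscript of $X$ or $Z$ denotes the corresponding collection. The degree of a vector of polynomials is the largest degree of its entries, with $\deg0=-\infty$.

\subsection{D2D Caching Problem with Inactive Users}
There are $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits, where $F$ may be chosen large. User $k\in[K]$ stores a function $Z_k$ of the library, of at most $MF$ bits. The placement is \emph{uncoded} if each $Z_k$ is a subset of the library's bits. The demand vector $\dv\in[N]^K$ is then revealed to all users. User $k$ forms a codeword $X_k$ of $R_kF$ bits from $Z_k$ and $\dv$, where $R_k$ may depend on $\dv$. Fix $a\in[0:K-2]$ and put $Q=K-a$.

\begin{definition}[Robust delivery]
A scheme is \emph{$a$-robust} if, for every $\dv$, every $k$ and every $\Hc\subseteq[K]\setminus\{k\}$ with $|\Hc|=Q-1$, the file $W_{d_k}$ is a function of $(Z_k,X_\Hc)$. It is \emph{one-shot} if, for all such $\dv,k,\Hc$, each bit of $W_{d_k}$ is a function of $Z_k$ and a single $X_i$ with $i\in\Hc$.
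\end{definition}

Thus any $Q$ users who remain active can serve each other. Since $\Hc$ may vary with $k$, the definition also covers lost transmissions and selfish users. For $a=0$ it is the model of \cite{ywsc}.

The load is $R=\sum_{k\in[K]}R_k$. We denote by $R^*_{\textup{worst}}$ and $R^*_{\textup{ave}}$ the infima of $\max_{\dv}R$ and $\EE_{\dv}R$ over $a$-robust schemes, with $\dv$ uniform on $[N]^K$. The extra subscript u means uncoded placement, and o means uncoded placement with one-shot delivery. We let $\Ne(\dv)$ be the number of distinct requests, and $\Ne(\dv_{\setminus\{i\}})$ the number among the users other than $i$.

Any $Q$ caches determine the library, so $M\ge N/Q$ is necessary. Under uncoded placement each bit must therefore be stored at least $a+1$ times, so $KM/N\ge a+1$.

\section{Main Results}
Achievability is proved in Section~\ref{sec:ach} and the converse bounds in Section~\ref{sec:conv}. For integer $t$ define
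\begin{equation}\label{eq:r}
r_a(t)=\sum_{j=1}^{Q-1}\frac{1}{Q-j}\,\frac{\binom{K-j}{t}}{\binom Kt}.
\end{equation}

\begin{theorem}[Worst-case load]\label{th:exact}
Suppose that $N\lfloor K/Q\rfloor\ge K$, which holds in particular for $N\ge K$. Under uncoded placement and for $t=KM/N\in[a+1:K]$,
\[
R^*_{\textup{worst,u}}=K\,r_a(t).
\]
Between consecutive integers $t$, the optimal load is linear.

Moreover, fix an integer $t$, the MAN placement and a demand. Each user can form a single sequence such that, simultaneously for all $a<t$, the first $r_a(t)F$ bits of the sequences are the codewords of an $a$-robust scheme.
\end{theorem}

\begin{remark}\label{rem:known}
Under the assumptions of Theorem~\ref{th:exact}, the converse shows that the $Q$ active users must send $Qr_a(t)$ files in total in the worst case, even if the active set is announced before delivery and only its members have to decode. Our scheme makes each user send at most $r_a(t)$ without this knowledge, and the silent users can decode too. Hence $Qr_a(t)$ is also the exact worst-case load under uncoded placement in the model of \cite{tebbi}, with $a$ selfish users who are unknown at placement.
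\end{remark}

\begin{theorem}[One-shot delivery]\label{th:one}
For $N\ge K$ and $t=KM/N\in[a+1:K]$,
\[
R^*_{\textup{worst,o}}=(a+1)\frac{K-t}{t}.
\]
For even $K\ge4$, $a=K/2$ and $t=a+1$, this exceeds $R^*_{\textup{worst,u}}$ by a factor greater than $K/8$.
\end{theorem}

The next result allows coded placement and any $N$. For $\Tc\subseteq[K]$ put $\ell(\Tc)=|\Tc\setminus[a]|$.

\begin{theorem}[Achievable loads]\label{th:ach}
Let $1\le s\le t\le K-1$ be integers and $b=\sum_{\Uc\subseteq[K],|\Uc|=t}\min\{s,\ell(\Uc)\}$. There is an $a$-robust linear scheme with
\begin{align}
\frac MN&=\frac1b\sum_{\Tc\subseteq[K-1],\,|\Tc|=t-1}\min\{s,\ell(\Tc)+1\},\label{eq:M}\\
R_i&\le\frac1b\sum_{\substack{\Tc\subseteq[K-1],\,|\Tc|=t\\ \Tc\cap[n]\ne\emptyset}}\frac{s}{\max\{s,\ell(\Tc)\}},\qquad n=\Ne(\dv_{\setminus\{i\}}).\label{eq:R}
\end{align}
For $s=1$ and $t>a$, its placement is the uncoded MAN placement.
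\end{theorem}

\begin{theorem}[Order optimality]\label{th:order}
\emph{(i)} For all $N,K,a$ and $M\in[N/Q,N]$, let
\[
p=\frac{QM/N-1}{Q-1},\qquad \overline R=\frac KQ\,(1-p)\min\{N,K,1/p\},
\]
with $1/0=\infty$. With arbitrary placement and delivery,
\[
\overline R/18\le R^*_{\textup{ave}}\le R^*_{\textup{worst}}\le\overline R.
\]
\emph{(ii)} For all $N$ and $t=KM/N\in[a+1:K-1]$, the scheme with $s=1$ attains both $R^*_{\textup{ave,u}}$ and $R^*_{\textup{worst,u}}$ within a factor of $1+1/(t-a)$.
\end{theorem}

\begin{remark}
Below the memory range of Theorem~\ref{th:exact}, knowing the active set can matter greatly. Let $M=N/Q$. If the active set is announced and only its members must decode, an MDS placement lets each of them send $(Q-1)/Q$ files. By Theorem~\ref{th:order}, an $a$-robust scheme needs at least $\min\{N,K\}/(18Q)$ per user on average.
\end{remark}

\section{A Robust Achievable D2D Coded Caching Scheme}\label{sec:ach}
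Fix $1\le s\le t\le K-1$ and let $L=\operatorname{lcm}(1,\dots,t)$. Let $\FF$ be a large finite field of characteristic $2$, with distinct elements $\alpha_1,\dots,\alpha_K$.

If the active set were known, a multicast group with $m+1$ active members would cut its sub-files into $m$ pieces, as in \cite{yan}. Lemma~\ref{lem:nest} makes these splittings compatible for different $m$. Lemma~\ref{lem:gen} then removes the need to know the active set.

\subsection{Two Algebraic Lemmas}
For $m\in[s:t]$, let $\Pc_m$ and $\Pc_m^+$ be the spaces of vectors in $\FF[z]^{L/m}$ of degree less than $m$ and at most $m$, respectively. Each $\Pc_m$ has dimension $L$.

\begin{lemma}\label{lem:nest}
For $m\in[s:t-1]$ there is a polynomial matrix $G_m(z)$ such that $f\mapsto G_mf$ is a bijection from $\Pc_m$ to $\Pc_{m+1}$, and $G_m(\alpha)$ has full row rank for every $\alpha\in\FF$.
\end{lemma}
\begin{IEEEproof}
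Since $m(m+1)$ divides $L$, we can group the entries of $f$ into blocks $(f_0,\dots,f_m)$. Map each block to $(f_{j-1}-zf_j)_{j\in[m]}$. This matrix has full row rank at every $z=\alpha$. A block in its kernel satisfies $f_j=z^{m-j}f_m$. As $\deg f_0<m$, this forces $f_m=0$, so the block is zero. The two spaces have equal dimension.
\end{IEEEproof}

For $f\in\Pc_s^+$ write $f^{(m)}=G_{m-1}\cdots G_sf$, with $f^{(s)}=f$. This map commutes with multiplication by $z$ and restricts to a bijection $\Pc_s\to\Pc_m$. Also, $f^{(m)}(\alpha)$ linearly determines $f^{(m')}(\alpha)$ for all $m'\ge m$.

Let $e_1,\dots,e_K$ be the unit vectors of $\FF^K$, and let $\vv=(v_1,\dots,v_K)$ be any $K$ vectors in $\FF^K$. Put $e_\Tc=\bigwedge_{j\in\Tc}e_j$ and $v_\Tc=\bigwedge_{j\in\Tc}v_j$. There are no signs in characteristic $2$. If $\vv$ is a basis, the $v_\Tc$ with $|\Tc|=j$ form a basis of $\bigwedge^j\FF^K$. For an array $A=(A_\Vc)$ indexed by the $j$-subsets of $[K]$, define
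\[
A[\omega]=\sum_\Vc\omega_\Vc A_\Vc\qquad\text{for }\omega=\sum_\Vc\omega_\Vc e_\Vc .
\]

Files will be elements of the code
\[
\Cc=\bigl\{W=(W_\Vc)_{|\Vc|=t}:\ W_\Vc\in\Pc_s,\ \deg W[v_\Uc]<\ell(\Uc)\text{ whenever }|\Uc|=t\bigr\}.
\]
Signals will be formed from arrays $\Phi=(\Phi_\Sc)_{|\Sc|=t+1}$ with entries in $\Pc_s^+$. For any such array put
\begin{equation}\label{eq:Xi}
\Xi_i(\Phi)=\Bigl(\Phi[e_i\wedge v_\Tc]^{(\max\{s,\ell(\Tc)\})}(\alpha_i)\Bigr)_{\Tc\subseteq[K-1],\,|\Tc|=t}.
\end{equation}
Since $e_i\wedge v_\Tc$ is a combination of the $e_\Sc$ with $i\in\Sc$, the vector $\Xi_i(\Phi)$ is a linear function of $(\Phi_\Sc(\alpha_i))_{\Sc\ni i}$. For a set $\Ac$ of $Q$ users, define three subspaces of the space of all arrays $\Phi$:
\begin{align*}
\Kc_\Ac&=\{\Phi:\ \Xi_i(\Phi)=0\text{ for all }i\in\Ac\},\\
\Kc_0&=\{\Phi:\ \Phi[v_\Sc]^{(\max\{s,\ell(\Sc)-1\})}=0\text{ for all }\Sc\},\\
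\Nc_\Ac&=\{\Phi:\ \Phi_\Sc(\alpha_i)=0\text{ for all }\Sc\text{ and all }i\in\Sc\cap\Ac\}.
\end{align*}
Note that $\Kc_0$ does not depend on $\Ac$.

\begin{lemma}\label{lem:gen}
If $|\FF|$ exceeds a bound depending only on $K$, there is a basis $\vv$ with $e_k\notin\spn(v_1,\dots,v_{K-1})$ for all $k$, such that for every $a\in[0:K-2]$ and every $\Ac$ of size $K-a$:
\begin{enumerate}
\item[(i)] $\Kc_\Ac=\Kc_0+\Nc_\Ac$;
\item[(ii)] if $W\in\Cc$ and $W_\Vc(\alpha_i)=0$ for all $\Vc$ and all $i\in\Vc\cap\Ac$, then $W=0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix $a$ and $\Ac$.

\emph{Step 1: reduction to rank conditions.} Let $\vv$ be any basis. We have $\Nc_\Ac\subseteq\Kc_\Ac$ by the observation after \eqref{eq:Xi}. Expanding $e_i$ in the basis $\vv$ writes $e_i\wedge v_\Tc$ as a combination of the $v_\Sc$ with $\Sc=\Tc\cup\{j\}$. These sets satisfy $\ell(\Sc)-1\le\ell(\Tc)$, so $\Kc_0\subseteq\Kc_\Ac$.

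The map $\Phi\mapsto(\Phi[v_\Sc])_\Sc$ is invertible, so $\dim\Kc_0$ has the same value $\delta$ for all bases. The space $\Nc_\Ac$ does not depend on $\vv$. For a basis, (i) therefore follows from
\begin{equation}\label{eq:open}
\dim\Kc_\Ac\le\delta+\dim\Nc_\Ac,\qquad \Kc_0\cap\Nc_\Ac=\{0\}.
\end{equation}
Each condition in \eqref{eq:open}, and also (ii), is a lower bound on the rank of a matrix whose entries are polynomials in the coordinates of $\vv$.

\emph{Step 2: a basis adapted to $\Ac$.} Let $v_1,\dots,v_a$ be the unit vectors $e_k$ with $k\notin\Ac$. Let $v_{a+1},\dots,v_{K-1}$ be a basis of the vectors supported on $\Ac$ with coordinate sum zero, and let $v_K$ be a unit vector supported on $\Ac$. For every $i\in\Ac$, the vectors $e_i,v_{a+1},\dots,v_{K-1}$ form a basis of the vectors supported on $\Ac$. Hence, in each exterior power and for each $l$,
\begin{align*}
\spn\{v_\Uc:\ell(\Uc)=l\}&=\spn\{e_\Vc:|\Vc\cap\Ac|=l\},\\
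\spn\{e_i\wedge v_\Tc:\Tc\subseteq[K-1],\ \ell(\Tc)=l\}&=\spn\{e_\Sc:i\in\Sc,\ |\Sc\cap\Ac|=l+1\}.
\end{align*}
All three spaces are now defined by separate conditions on the individual $\Phi_\Sc$. With $m=\max\{s,|\Sc\cap\Ac|-1\}$, the condition for $\Kc_\Ac$ is that $\Phi_\Sc^{(m)}(\alpha_i)=0$ for $i\in\Sc\cap\Ac$. The condition for $\Kc_0$ is $\Phi_\Sc^{(m)}=0$.

If $|\Sc\cap\Ac|>s$, these two conditions coincide, since $\Phi_\Sc^{(m)}$ has degree at most $m$ and there are $m+1$ points. The condition for $\Nc_\Ac$ forces $\Phi_\Sc=0$. If $|\Sc\cap\Ac|\le s$, then $m=s$. The conditions for $\Kc_\Ac$ and $\Nc_\Ac$ then coincide, and that for $\Kc_0$ is $\Phi_\Sc=0$. Thus $\Kc_\Ac$ is the direct sum of $\Kc_0$ and $\Nc_\Ac$, which gives \eqref{eq:open}. For this basis $W\in\Cc$ implies $\deg W_\Vc<|\Vc\cap\Ac|$, so (ii) holds as well.

\emph{Step 3: one basis for all $\Ac$.} By Step 2, each rank condition is implied by the nonvanishing of a minor that is a nonzero polynomial in $\vv$. Multiply these minors over all $a$ and $\Ac$. Multiply also by $\det\vv$ and by all $\det(v_1,\dots,v_{K-1},e_k)$. The product is a nonzero polynomial whose degree is bounded in terms of $K$. It is nonzero at some $\vv$ once $|\FF|$ exceeds that degree.
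\end{IEEEproof}

\subsection{Achievability of Theorem~\ref{th:ach}}
Fix $\vv$ as in Lemma~\ref{lem:gen}.

\subsubsection{Placement phase}
In the coordinates $W[v_\Uc]$ we see that $\dim\Cc=bL/s$. Identify each file $W_q$ with an element $(W_{q,\Vc})_\Vc$ of $\Cc$. User $k$ stores the sub-files $W_{q,\Vc}$ with $k\in\Vc$. If $s=1$ and $t>a$, the constraints defining $\Cc$ are vacuous, and this is the MAN placement.

In general these sub-files are dependent, and are stored as follows. The vectors $e_k\wedge v_\Tc$ with $\Tc\subseteq[K-1]$ and $|\Tc|=t-1$ form a basis of $\spn\{e_\Vc:k\in\Vc\}$. It therefore suffices to store all $W_q[e_k\wedge v_\Tc]$. Each $e_k\wedge v_\Tc$ is a combination of vectors $v_\Uc$ with $\ell(\Uc)\le\ell(\Tc)+1$. Hence $\deg W_q[e_k\wedge v_\Tc]<\min\{s,\ell(\Tc)+1\}$, which gives \eqref{eq:M}.

\subsubsection{Delivery phase}
For $|\Sc|=t+1$ define
\begin{equation}\label{eq:Phi}
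\Phi_\Sc(z)=\sum_{k\in\Sc}(z-\alpha_k)\,W_{d_k,\Sc\setminus\{k\}}(z).
\end{equation}
User $i\in\Sc$ can compute $\Phi_\Sc(\alpha_i)$, because the only term it does not store vanishes at $\alpha_i$. It can therefore compute $\Xi_i(\Phi)$. Regard the entries of $\Xi_i(\Phi)$ as linear forms in the library. The codeword $X_i$ consists of a basis of their span.

To bound its length, let $n=\Ne(\dv_{\setminus\{i\}})$ and define the linear forms $u_q(x)=\sum_{k:d_k=q}(\alpha_i-\alpha_k)x_k$ on $\FF^K$. Only $n$ of them are nonzero. Their common kernel $U$ thus has codimension at most $n$, and it contains $e_i$. For any vectors $x_0,\dots,x_t$,
\begin{equation}\label{eq:contract}
\Phi[x_0\wedge\dots\wedge x_t](\alpha_i)=\sum_q\sum_{j=0}^tu_q(x_j)\,W_q\Bigl[\bigwedge_{l\ne j}x_l\Bigr](\alpha_i).
\end{equation}
Indeed, both sides are multilinear and alternating, and they agree on unit vectors by \eqref{eq:Phi}.

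Since $U\cap\spn(v_1,\dots,v_j)$ has dimension at least $j-n$, we can choose linearly independent vectors $w_j\in U\cap\spn(v_1,\dots,v_j)$ for $j\in[n+1:K-1]$. For $m\in[s:t]$ put
\[
E_m=\spn\{v_\Tc:\Tc\subseteq[K-1],\,|\Tc|=t,\,\ell(\Tc)\le m\},\qquad y_m(\eta)=\Phi[e_i\wedge\eta]^{(m)}(\alpha_i).
\]
The restrictions of the maps $y_m$ to $E_m$ determine $\Xi_i(\Phi)$. Consider the products $w_\Tc=\bigwedge_{j\in\Tc}w_j$ for $t$-sets $\Tc\subseteq[n+1:K-1]$ with $\ell(\Tc)\le m$. They are independent, and $y_m$ vanishes on them by \eqref{eq:contract}. They lie in $E_m$, because each factor with $j\le a$ lies in $\spn(v_1,\dots,v_a)$. So $y_m$ is determined on $E_m$ by its values at
\[
c_m=\bigl|\{\Tc\subseteq[K-1]:|\Tc|=t,\ \ell(\Tc)\le m,\ \Tc\cap[n]\ne\emptyset\}\bigr|
\]
fixed vectors. A value of $y_t$ takes $L/t$ symbols. For $m<t$ we have $E_m\subseteq E_{m+1}$ and $y_{m+1}=G_m(\alpha_i)y_m$. By Lemma~\ref{lem:nest}, a value of $y_m$ thus takes only $L/m-L/(m+1)$ further symbols. The total is
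\[
\frac Ltc_t+\sum_{m=s}^{t-1}\Bigl(\frac Lm-\frac L{m+1}\Bigr)c_m=\sum_{\Tc\cap[n]\ne\emptyset}\frac{L}{\max\{s,\ell(\Tc)\}}.
\]
Dividing by $bL/s$ gives \eqref{eq:R}.

\subsubsection{Decoding}
Let user $k$ hear the set $\Hc$, and put $\Ac=\Hc\cup\{k\}$. By linearity, it suffices to show that $Z_k=0$ and $X_\Hc=0$ imply $W_{d_k}=0$. If $Z_k=0$, then $X_k=0$ and
\begin{equation}\label{eq:zero}
\Phi_\Sc=(z-\alpha_k)W_{d_k,\Sc\setminus\{k\}}\qquad\text{for all }\Sc\ni k.
\end{equation}
Now $\Phi\in\Kc_\Ac$, so Lemma~\ref{lem:gen}(i) gives $\Phi=\Psi+\Theta$ with $\Psi\in\Kc_0$ and $\Theta\in\Nc_\Ac$. Since $\Psi[v_\Sc]^{(t)}=0$ for all $\Sc$ and the $v_\Sc$ form a basis, $\Psi_\Sc^{(t)}=0$ for all $\Sc$.

Let $\Sc\ni k$. Both $\Phi_\Sc$ and $\Theta_\Sc$ vanish at $\alpha_k$, so $\Psi_\Sc=(z-\alpha_k)f$ for some $f\in\Pc_s$. Then $(z-\alpha_k)f^{(t)}=0$, and Lemma~\ref{lem:nest} gives $f=0$. Hence $\Phi_\Sc=\Theta_\Sc$ vanishes at $\alpha_i$ for every $i\in\Sc\cap\Ac$. By \eqref{eq:zero}, $W_{d_k,\Vc}(\alpha_i)=0$ whenever $k\notin\Vc$ and $i\in\Vc\cap\Ac$. The same holds when $k\in\Vc$, because $Z_k=0$. Lemma~\ref{lem:gen}(ii) now gives $W_{d_k}=0$. This proves Theorem~\ref{th:ach}.

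\paragraph*{An example}
Let $N=K=4$, $M=2$, $a=1$, $s=1$ and $t=2$. Each file has six sub-files of two symbols, and $f^{(2)}=f_0-zf_1$ for $f=(f_0,f_1)$. User $i$ sends
\[
\Phi[e_i\wedge v_{\{1,2\}}](\alpha_i),\qquad \Phi[e_i\wedge v_{\{1,3\}}](\alpha_i),\qquad \Phi[e_i\wedge v_{\{2,3\}}]^{(2)}(\alpha_i),
\]
which is $2+2+1=5$ symbols. All four codewords are functions of the same $15$ symbols: four coefficients of $\Phi[v_\Sc]$ for each of the three sets $\Sc\ni1$, and three coefficients of $\Phi[v_{\{2,3,4\}}]^{(2)}$. Here $\Nc_\Ac=\{0\}$, so any three codewords determine these $15$ symbols. A user who hears two others adds its own codeword, obtains every $\Phi_\Sc^{(2)}$, and cancels its cached terms. The load is $20/12=5/3$, whereas one-shot delivery needs $2$.

\subsection{Evaluation of the Load}\label{sec:eval}
\subsubsection{The case $s=1$, $t>a$}
Here $b=\binom Kt$. Group the $t$-sets $\Tc\subseteq[K-1]$ by their largest element $K-j$, where $j\in[Q-1]$. By symmetry among the $Q-j$ elements of $[a+1:K-j]$,
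\[
\sum_{\Tc\subseteq[K-j]:\,K-j\in\Tc}\frac1{\ell(\Tc)}=\frac1{Q-j}\sum_{\Tc\subseteq[K-j]}\frac{\ell(\Tc)}{\ell(\Tc)}=\frac{\binom{K-j}{t}}{Q-j}.
\]
Thus $R_i\le r_a(t)$. The case $t=K$ is trivial, and memory sharing covers non-integer $t$.

The placement and the basis $\vv$ are the same for all $a<t$, and $\ell(\Tc)$ does not increase with $a$. So $\Xi_i$ for $a$ is a linear function of $\Xi_i$ for $a+1$. Extending a basis from each $a$ to the next, and padding if needed, gives the sequences in Theorem~\ref{th:exact}.

We also need a comparison with the shared-link load $\rho(n)=\bigl(\binom K{t+1}-\binom{K-n}{t+1}\bigr)/\binom Kt$. Let $\Sc$ range over the $(t+1)$-subsets of $[K]$ that meet $[n]$. Then
\[
\sum_{j=a+1}^K\ \sum_{\Sc\ni j}\frac1{\ell(\Sc)-1}=\sum_\Sc\frac{\ell(\Sc)}{\ell(\Sc)-1}\le\Bigl(1+\frac1{t-a}\Bigr)\binom Kt\rho(n).
\]
For $j>n$, the inner sum on the left equals the sum in \eqref{eq:R}, by exchanging $j$ and $K$. For $j\le n$ it is at least as large. Therefore
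\begin{equation}\label{eq:compare}
R\le\frac KQ\Bigl(1+\frac1{t-a}\Bigr)\rho(\Ne(\dv)).
\end{equation}

\subsubsection{The case $s=t$}
Here $b=Q\binom{K-1}{t-1}$, and the sum in \eqref{eq:M} is $\binom{K-1}{t-1}+(Q-1)\binom{K-2}{t-2}$. With $p$ as in Theorem~\ref{th:order},
\begin{equation}\label{eq:st}
p=\frac{t-1}{K-1},\qquad QR_i\le\frac{\binom{K-1}t-\binom{K-1-n}t}{\binom{K-1}{t-1}}\le\min\Bigl\{n(1-p),\frac{K-t}t\Bigr\}.
\end{equation}
This also holds for $t=K$, where $M=N$. Memory sharing preserves the bound $n(1-p)$. For $x=(K-1)p\in[t-1,t]$, sharing between $t$ and $t+1$ also gives $QR_i\le(K-1-x)/t\le(1-p)/p$. Hence $R^*_{\textup{worst}}\le\overline R$.

\begin{remark}
For $a=0$, \eqref{eq:st} is the load of the scheme in \cite{ywsc}. For $a>0$, the corresponding point of \cite[Theorem 1]{rnr} has the same codeword length for distinct demands, with $a\binom{K-2}{t-2}$ more symbols in each file and in its cached part. It is thus a memory-sharing combination of our point and $(M,R)=(N,0)$. For instance, with $Q=2$ and $M/N=\frac{2K-2}{3K-4}$, that scheme sends $\frac{(K-1)(K-2)}{2(3K-4)}$ files per user. Ours sends at most one, since $p>1/3$.
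\end{remark}

\subsubsection{One-shot delivery}
Use the MAN placement and cut each sub-file into $t$ pieces. Assign the pieces $c,\dots,c+a$ (modulo $t$) to the $c$-th user that stores it. As in \cite{jcm}, for each $\Sc\ni i$, user $i$ sends the XOR of its shares of $W_{d_k,\Sc\setminus\{k\}}$ over $k\in\Sc\setminus\{i\}$. Every missing bit can then be decoded from each of $a+1$ senders, and the load is $(a+1)(K-t)/t$.

\section{Converse Bounds}\label{sec:conv}
For an uncoded placement, let $x_\tau$ be the fraction of the library stored by exactly $\tau$ users. Then $\sum_\tau x_\tau=1$ and $\sum_\tau\tau x_\tau\le t=KM/N$. Entropies are taken over the files with all other choices fixed, and $\EE$ averages over those choices.

\subsection{Converse Bound for $R^*_{\textup{worst,u}}$}
Place the users on a cycle in uniformly random order. Cut the cycle into $\lfloor K/Q\rfloor$ arcs of nearly equal length. By the assumption on $N$, these lengths lie in $[Q:N]$. For a uniformly random permutation $\pi$ of the files, let the $j$-th user of each arc request file $\pi(j)$. Any $Q$ consecutive users then have distinct requests.

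Let $\Ac$ be a uniformly chosen window of $Q$ consecutive users, listed in uniformly random order $k_1,\dots,k_Q$. This list is a uniform sequence of distinct users, and each $d_{k_j}$ is uniform and independent of the list. Put $Y_j=(Z_{k_l},W_{d_{k_l}})_{l\le j}$ and $h_j=\EE H(X_\Ac|Y_j)$. Counting the bits of $W_{d_{k_j}}$ stored by none of $k_1,\dots,k_j$ gives
\[
\sigma_j:=\EE H(W_{d_{k_j}}|Y_{j-1},Z_{k_j})=F\sum_\tau x_\tau\frac{\binom{K-\tau}{j}}{\binom Kj}=F\sum_\tau x_\tau\frac{\binom{K-j}{\tau}}{\binom K\tau}.
\]
User $k_j$ computes $X_{k_j}$ from its cache and decodes from $X_\Ac$, so
\begin{align*}
H(X_\Ac|Y_{j-1})&\ge H(X_{k_j}|Y_{j-1})+H(X_\Ac|Y_{j-1},Z_{k_j})\\
&=H(X_{k_j}|Y_{j-1})+H(W_{d_{k_j}}|Y_{j-1},Z_{k_j})+H(X_\Ac|Y_j).
\end{align*}
The codewords of $k_1,\dots,k_{j-1}$ are functions of $Y_{j-1}$, and $k_j$ is uniform among the other $Q-j+1$ members of $\Ac$. By subadditivity, the first term has mean at least $h_{j-1}/(Q-j+1)$. Therefore
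\[
\frac{h_{j-1}}{Q-j+1}\ge\frac{\sigma_j+h_j}{Q-j},\qquad j\in[Q-1].
\]
Telescoping gives $h_0\ge QF\sum_\tau x_\tau r_a(\tau)$. Each sequence $\tau\mapsto\binom{K-\tau}{j}$ is convex and nonincreasing, so the same holds for $r_a$, extended by linear interpolation. Jensen's inequality yields
\[
\EE H(X_\Ac)\ge Q\,r_a(t)F.
\]
So far the codewords were allowed to depend on $\Ac$, which proves Remark~\ref{rem:known}. In an $a$-robust scheme they do not. Given the cycle and $\pi$, each user lies in $\Ac$ with probability $Q/K$. Hence $\EE H(X_\Ac)\le(Q/K)F\max_{\dv}R$, which completes the proof of Theorem~\ref{th:exact}.

\subsection{Converse Bound for $R^*_{\textup{worst,o}}$}
We use the acyclic-set argument, as in \cite{yma,ywsc}. Fix distinct demands. A bit that user $k$ needs and does not store must be decodable from at least $a+1$ individual senders, since otherwise some $\Hc$ avoids them all. Each such sender $i$ stores the bit, since otherwise the bit is independent of $(Z_i,Z_k)$.

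Fix $i$ and order the other users at random. Select each bit that its requester $k$ decodes from $X_i$ and that is stored neither by $k$ nor by any user before $k$. Given all unselected bits, the selected ones can be decoded from $X_i$ in this order. Their number is thus at most $R_iF$. A missing bit that is decodable from $X_i$ and stored by $\tau$ users is selected with probability $1/\tau$. Summing over $i$ and averaging over distinct demands gives
\[
\max_{\dv}R\ge(a+1)\sum_\tau x_\tau\frac{K-\tau}{\tau}\ge(a+1)\frac{K-t}t.
\]
For $a=K/2$ and $t=a+1$ this equals $K-t$, while \eqref{eq:compare} gives $R^*_{\textup{worst,u}}\le4(K-t)/(K/2+2)$. This proves Theorem~\ref{th:one}.

\subsection{Converse Bounds for Theorem~\ref{th:order}}
For each demand, the $Q$ shortest codewords let all $K$ users decode. They form a shared-link transmission of load at most $(Q/K)R$. By \cite{yma}, under uncoded placement with integer $t$, the optimal shared-link loads are $\EE_{\dv}\rho(\Ne(\dv))$ on average and $\rho(\min\{N,K\})$ in the worst case. Together with \eqref{eq:compare}, this proves part (ii).

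Comparison with the shared link is too weak for part (i) when $M$ is near $N/Q$. In that range, the caches of two groups of receivers may already reveal the library. We avoid this by giving each group its own copy of the library. Write $\mu=M/N$.

\begin{lemma}\label{lem:copy}
Consider any $a$-robust scheme and any $\Bc\subseteq[K]$. Let $\Gc_1,\dots,\Gc_J$ be pairwise disjoint sets of $g$ users with $|\Bc\cup\Gc_j|\ge Q$ and $I(Z_\Bc;Z_{\Gc_j})\le\iota NF$ for all $j$. For uniform demands,
\[
\EE_{\dv}\sum_{i\in\Bc}R_i\ge\frac{1-g\mu-(J-1)\iota/2}{1/N+1/(gJ)}.
\]
\end{lemma}
\begin{IEEEproof}
Let $Z=Z_\Bc$. Given $Z$, draw libraries $W^1,\dots,W^J$ independently from the conditional law of the library. Let $Z^j$ be the caches of $\Gc_j$ computed from $W^j$. For a fixed demand put
\[
V_j=(W^j_{d_k})_{k\in\Gc_j},\qquad P_j=(Z^1,V_1,\dots,Z^{j-1},V_{j-1},Z^j),\qquad\gamma_j=H(V_j|P_j).
\]
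The codewords $X_\Bc$ are a function of $Z$, so they are the same in all copies. Since $|\Bc\cup\Gc_j|\ge Q$, the pair $(X_\Bc,Z^j)$ determines $V_j$. By the chain rule,
\[
F\sum_{i\in\Bc}R_i\ge\sum_jI(X_\Bc;V_j|P_j)=\sum_j\gamma_j=:\Gamma.
\]
The pair $(Z,Z^j)$ determines $W^j$, and $W^j$ determines $Z$. Hence $H(W^j|P_j)=H(Z|P_j)$. For $j=1$ this is at least $(1-g\mu)NF$. Conditional independence gives $I(Z;Z^{j+1}|P_j,V_j)\le I(Z;Z^{j+1})\le\iota NF$, so
\[
H(Z|P_{j+1})\ge H(Z|P_j)-\gamma_j-\iota NF.
\]
By induction,
\begin{equation}\label{eq:resid}
H(W^j|P_j)\ge\bigl(1-g\mu-(j-1)\iota\bigr)NF-\sum_{l<j}\gamma_l.
\end{equation}
The variable $P_j$ does not involve the demands of $\Gc_j$. Each file is requested in $\Gc_j$ with probability $\theta=1-(1-1/N)^g\ge g/(N+g)$. Moreover, $\gamma_j$ is at least the sum of $H(W^j_q|P_j,W^j_1,\dots,W^j_{q-1})$ over the files $q$ requested in $\Gc_j$. Thus $\EE\gamma_j\ge\theta\,\EE H(W^j|P_j)$. Inserting \eqref{eq:resid} and summing over $j$ gives
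\[
(1/\theta+J-1)\,\EE\Gamma\ge J\bigl(1-g\mu-(J-1)\iota/2\bigr)NF.
\]
The lemma follows from $1/\theta+J-1\le N/g+J$.
\end{IEEEproof}

Put $\beta=\min\{N,K,1/p\}$ and $\varepsilon=Q\mu-1=(Q-1)p$. In both cases below, $\Bc$ consists of the users with the smallest average loads. Then $\EE\sum_{i\in\Bc}R_i\le(|\Bc|/K)\,\EE R$.

\emph{Case $\varepsilon\ge1/2$.} Take $|\Bc|=Q$, $g=1$, $\iota=\mu$ and $J=\min\{K,\lfloor1/\mu\rfloor\}$. Let $\kappa=(Q-1)/Q\ge1/2$. The numerator in Lemma~\ref{lem:copy} is at least $(1-\mu)/2=\kappa(1-p)/2$. Also $\mu=(1+\varepsilon)/Q\le3\kappa p$, so $1/J\le\max\{1/K,2\mu\}\le6\kappa/\beta$. Therefore
\[
\frac QK\,\EE R\ge\frac{\kappa(1-p)\beta}{2(1+6\kappa)}\ge\frac{(1-p)\beta}{16}.
\]

\emph{Case $\varepsilon<1/2$.} Take $|\Bc|=h=\lceil Q/2\rceil$, $g=\lfloor Q/2\rfloor$ and
\[
J=\min\bigl\{\lfloor(K-h)/g\rfloor,\ \lfloor1/(2\varepsilon)\rfloor\bigr\}\ge1,
\]
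with the groups disjoint from $\Bc$. The $Q$ caches of $\Bc\cup\Gc_j$ determine the library, so $I(Z_\Bc;Z_{\Gc_j})\le QMF-NF$. We may thus take $\iota=\varepsilon$. Since $g\le h$ and $h/Q\ge1/2$, the numerator in Lemma~\ref{lem:copy} is
\[
\frac{h-g\varepsilon}{Q}-\frac{(J-1)\varepsilon}2\ge\frac hQ(1-J\varepsilon)\ge\frac h{2Q}.
\]
If $J$ equals the first term of the minimum, then $K\le h+gJ+g-1\le3gJ$. Otherwise $gJ\ge\frac{Q-1}2\cdot\frac1{4\varepsilon}=\frac1{8p}$. In either case $1/N+1/(gJ)\le9/\beta$, and so $(Q/K)\,\EE R\ge\beta/18$.

Both cases give $R^*_{\textup{ave}}\ge\overline R/18$, which completes the proof of Theorem~\ref{th:order}.

\section{Numerical Evaluations and Conclusions}
Table~\ref{tab} compares worst-case loads. The values for \cite{rnr} use memory sharing and are multiplied by $K/Q$, so that every row counts all $K$ codewords.

\begin{table}[ht]
\centering
\caption{Worst-case load for $N=K=10$ and $M=5$}\label{tab}
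\begin{tabular}{l|ccccc}
Inactive users $a$&0&1&2&3&4\\\hline
Uncoded placement, one-shot (Theorem~\ref{th:one})&1&2&3&4&5\\
MDS-coded placement \cite[Theorem 1]{rnr}&1&1.219&1.500&1.875&2.600\\
Uncoded placement, optimal (Theorem~\ref{th:exact})&1&1.139&1.324&1.585&1.992
\end{tabular}
\end{table}

With uncoded placement and $N\ge K$, a D2D network loses nothing in worst-case load per user by not knowing which users are inactive, provided that receivers decode jointly. For arbitrary codes and all parameters, the optimal load is determined within a factor of $18$. The exact trade-off remains open for coded placement, for the average load, and for smaller libraries than Theorem~\ref{th:exact} allows. It would also be useful to find an explicit basis for Lemma~\ref{lem:gen} over a small field.

\begin{thebibliography}{99}
\bibitem{man} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
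\bibitem{yma} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
\bibitem{jcm} M. Ji, G. Caire, and A. F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 2, 2016.
\bibitem{ywsc} \c{C}. Yapar, K. Wan, R. F. Schaefer, and G. Caire, ``On D2D caching with uncoded cache placement,'' in \emph{Proc. IEEE ISIT}, 2019; arXiv:2106.06635.
\bibitem{ywsclong} \c{C}. Yapar, K. Wan, R. F. Schaefer, and G. Caire, ``On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery,'' \emph{IEEE Trans. Commun.}, vol. 67, no. 12, 2019.
\bibitem{tebbi} A. Tebbi and C. W. Sung, ``Coded caching in partially cooperative D2D communication networks,'' arXiv:1709.06281.
\bibitem{rnr} Rashid Ummer N.T., K. K. K. Namboodiri, and B. S. Rajan, ``A novel coded caching scheme for partially cooperative device-to-device networks,'' arXiv:2509.02532.
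\bibitem{wlk} W. Wang, N. Liu, and W. Kang, ``Three-user D2D coded caching with two random requesters and one sender,'' arXiv:2209.10225.
\bibitem{yan} Q. Yan, M. Wigger, S. Yang, and X. Tang, ``A fundamental storage-communication tradeoff for distributed computing with straggling nodes,'' arXiv:1901.07793.
\bibitem{cdc} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 1, 2018.
\bibitem{hotplug} D. Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045.
\bibitem{kalai} G. Kalai, ``Algebraic shifting,'' in \emph{Computational Commutative Algebra and Combinatorics}, Adv. Stud. Pure Math., vol. 33, 2002.
\bibitem{det} M. Elyasi and S. Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 12, 2016.
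\bibitem{moulin} I. Duursma, X. Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 5, 2021.
\bibitem{staircase} R. Bitar and S. El Rouayheb, ``Staircase codes for secret sharing with optimal communication and read overheads,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 2, 2018.
\bibitem{agc} H. Cao, Q. Yan, X. Tang, and G. Han, ``Adaptive gradient coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 30, 2022.
\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 4, 1998.
\end{thebibliography}
\end{document}
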